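# Unbalanced Two-Row Fields in the Weighted Rectangles Partitioning Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear relaxation of the weighted rectangles partitioning problem (WRP) is integral on balanced problem fields. We determine how far from integral it can be on unbalanced fields with two rows. For non-negative weights, the integrality gap of every such field is exactly $5/4$. In contrast, the polyhedra of the fully active $2\times q$ field are complicated. Every rational polytope is affinely isomorphic to a face of the relaxation for a suitable $q$, the largest integer coefficient needed for a facet of the integer hull is $2^{\Theta(q^2)}$, and the Chvátal rank of the relaxation is $\Theta(q^2\log q)$.

*Keywords:* partition problem, integer programming, integrality gap, Chvátal rank

*2020 MSC:* 90C10, 90C57, 52B12

## 1. Introduction

Deuker and Friedrich [5] introduced the weighted rectangles partitioning problem (WRP) as a model of a slot machine. Some pixels of a screen are active, and the payout is the largest total weight of a partition of these pixels into rectangles. They formulate WRP as an integer program and characterize the fields with a balanced constraint matrix, on which the linear relaxation already gives the optimum. The condition is fragile, since a single active $2\times3$ rectangle violates it.

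We ask how much is lost at that point: *how far from integral is the relaxation of an unbalanced field?* We answer this for fields with two rows, the narrowest on which the question arises. There WRP is solved by a simple dynamic program, so any difficulty is due to the formulation.

The answer depends on the measure. In objective value, no two-row field is worse than the $2\times3$ rectangle. In rounds of Chvátal–Gomory cuts, the fully active $2\times q$ field needs $\Theta(q^2\log q)$, although it has only $2q$ pixels.

### 1.1. Problem Definition

A *problem field* $B$ is a finite set of active pixels. Let $A$ be the incidence matrix of these pixels and the rectangles contained in $B$. The relaxation of the integer program in [5] is
$$P(B)=\{x\ge0: Ax=\mathbf 1\}.$$
Its integer points are the partitions of $B$ into rectangles, and $I(B)$ denotes their convex hull. As in [5], every rectangle has its own weight, which may depend on its position. We write $P_q$ and $I_q$ for the fully active $2\times q$ field.

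The columns of this field are separated by the *positions* $0,\dots,q$. For $i<j$ there are three rectangles between the positions $i$ and $j$: the *upper* rectangle $U[i,j]$, the *lower* rectangle $L[i,j]$, and the *full* rectangle $F[i,j]$ of height two. Their *length* is $j-i$. The same symbols denote the corresponding unit vectors.

**Definition 1.** The *integrality gap* of $B$ is the supremum of $\max_{P(B)}wx\,/\max_{I(B)}wx$ over all non-zero weight vectors $w\ge0$. The *Chvátal closure* of a rational polytope $Q$ is
$$Q'=\{x\in Q: cx\le\lfloor\max\nolimits_{y\in Q}cy\rfloor\text{ for all integer vectors }c\}.$$
Its $r$-th iterate is $Q^{(r)}$. The *Chvátal rank* of $Q$ is the least $r$ for which $Q^{(r)}$ is the integer hull of $Q$.

We use two standard facts [13, Chapter 23]: $Q'$ is a rational polytope, and $G'=Q'\cap G$ for every face $G$ of $Q$.

### 1.2. Related Research

By [5, Theorem 8], a field is unbalanced if and only if it contains an active $2\times3$ or $3\times2$ rectangle, two active $2\times2$ squares sharing exactly one pixel, or an active circle around an inactive pixel. Only the $2\times3$ rectangle fits into two rows. For the particular objective of minimizing the number of rectangles, Kalinowski [8] showed that the relaxation is exact on every field.

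With non-negative weights, WRP is the maximum weight independent set problem for rectangles. For recent lower bounds on its integrality gap in general, see [1, 2]. On two rows, omitting one of the three kinds of rectangles leaves an interval packing problem, which gives the elementary upper bound $3/2$. We are not aware of an earlier determination of the exact value.

Arbitrary linear programs can be represented by two-commodity flows [7], three-way transportation polytopes [4], and local marginal polytopes [10]. Our universality proof starts from the same reduction to equations with few terms.

Polytopes in the $d$-dimensional unit cube have Chvátal rank $O(d^2\log d)$ by Eisenbrand and Schulz [6], which gives $O(q^4\log q)$ for $P_q$. Our upper bound combines the scaling method of [3, 6] with a Dirichlet-type count of the scales at which an objective is hard to round.

Rothvoß and Sanità [11] constructed polytopes of rank $\Omega(d^2)$. We use their method of following a fractional point towards a face whose normal is hard to approximate. Here the relaxation is prescribed, so such a face must be found in $I_q$, and it must involve rectangles of all lengths to yield the logarithmic factor. Our way of placing quadratically many relations on linearly many positions is related to the triple systems of Ruzsa and Szemerédi [12] and to Newman's small complexes with large torsion [9].

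### 1.3. Structure of this Work

Section 2 determines the integrality gap (Theorem 3) and proves universality (Theorem 4). In Section 3 we encode a linear recurrence in a face of $I_q$. Section 4 uses this face and matching upper bounds to determine the size of the facet coefficients (Theorem 10) and the Chvátal rank (Theorem 12). Section 5 discusses wider fields.

## 2. The Linear Relaxation

### 2.1. Integrality Gap

**Lemma 2.** *Let a finite list of intervals of columns carry numbers $\mu_J\ge0$. Suppose that for every column, the numbers of the intervals containing it sum to at most one. Then there is a random set of pairwise disjoint intervals that contains each $J$ with probability $\mu_J$.*

*Proof.* Interval matrices are totally unimodular, so $\mu$ is a convex combination of integer solutions of the same inequalities. □

**Theorem 3.** *The integrality gap of a field contained in two rows is $5/4$ if the field contains an active $2\times3$ rectangle, and $1$ otherwise.*

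*Proof.* Let $x\in P(B)$, and let $f_i$ be the total value of $x$ on the full rectangles that meet column $i$. By Lemma 2 there is a random set of disjoint upper rectangles containing each upper rectangle $r$ with probability $x_r$. Choose such a set of lower rectangles independently. Each of the two sets misses column $i$ with probability at least $f_i$. Hence their union meets it with probability at most $1-f_i^2$.

Split the columns met by the union into maximal intervals, and call the set of chosen rectangles in one such interval a *cluster*. For every possible cluster $\Gamma$, let $\mu_\Gamma$ be the probability that it occurs. Regard each full rectangle $r$ as a further cluster with $\mu_{\{r\}}=x_r$. Then $\sum_{\Gamma\ni r}\mu_\Gamma=x_r$ for every rectangle $r$, and the clusters meeting column $i$ have total value at most
$$1-f_i^2+f_i\le\tfrac54 .$$
Apply Lemma 2 to the intervals of the clusters and the numbers $\frac45\mu_\Gamma$. This gives a random set of disjoint rectangles containing each $r$ with probability $\frac45x_r$. Complete it to a partition with $1\times1$ rectangles. For $w\ge0$, the expected weight is at least $\frac45wx$.

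For the lower bound, let the active $2\times3$ rectangle lie between the positions $0$ and $3$. Give weight one to
$$F[0,1],\quad U[0,3],\quad F[2,3],\quad L[1,3],\quad L[0,2]$$
and weight zero to all other rectangles. These five intersect in a cycle, so a partition contains at most two of them. No pixel lies in three of them. Giving each the value $1/2$ and filling up with $1\times1$ rectangles yields a point of $P(B)$ of weight $5/2$.

A two-row field without an active $2\times3$ rectangle is balanced, so its relaxation is integral [5]. □

### 2.2. Faces

The worst gap is thus attained at a half-integral point. Other vertices can be much more complicated.

**Theorem 4.** *Let $Q=\{y\ge0:Cy=d\}$ be a non-empty polytope with integer data. For some $q$ polynomial in the encoding length of $C,d$ and some positive integer $m$, a coordinate projection maps a face of $P_q$ bijectively onto $\frac1mQ$.*

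*Proof.* Introduce a variable $h$ and write the system as $Cy=dh$. In each equation, move negative terms to the other side and add $h$ to both sides. Using binary expansions, compute both sides with auxiliary variables, each the sum of two earlier variables. We obtain equations of the forms $u+v=z$ and $u=z$, whose non-negative solutions with $h=1$ correspond bijectively to $Q$.

Double $h$ repeatedly until we reach a variable $H$ that is at least as large as every variable on these solutions. Polynomially many doublings suffice by Cramer's rule. Suppose that there are now $e$ equations and $\nu$ variables.

For each variable $v$, add a variable $\bar v$ and the equation $v+\bar v=H$. For each of the $e$ old equations, with right-hand side $z$, add the trivial equation $\bar z=\bar z$. In any solution, all variables sum to $\nu H$ and all right-hand sides sum to $(e+\nu)H$. The normalization $(e+\nu)H=1$ fixes $h=1/m$ for an integer $m$.

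For every equation reserve, from left to right, one column for each occurrence of a variable on its left-hand side, one *hub* position, and one column for its right-hand side. Choose all hubs and ends of these columns distinct from each other and from $0,q$. Consider the face on which only the following rectangles may be non-zero:

- the full rectangle on the column of each occurrence;
- for each variable, the upper rectangles filling the gaps between $0$, its successive occurrences, and $q$;
- for each left occurrence, the lower rectangles from $0$ to it and from it to its hub;
- for each right occurrence, the lower rectangles from its hub to it and from it to $q$;
- the rectangle $U[0,q]$.

The system $Ax=\mathbf 1$ says that, in each row, total value one starts at position $0$, and the values ending and starting at any inner position agree. At the ends of the reserved columns, this makes all rectangles belonging to one variable equal. At the hubs, it gives our equations. At position $0$, the lower row gives the normalization, and the upper row gives $U[0,q]$ the non-negative value $1-\nu H$. Projecting to one occurrence of each $y_i$ proves the claim. □

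Taking $Q$ to be a point shows that every positive integer divides a denominator of a vertex of some $P_q$.

## 3. A Recurrence in Two Rows

### 3.1. Approximate Solutions

Given bits $\sigma_j$, consider the recurrence $S_0=0$, $T_j=T_{j+1}$, $S_j=3S_{j+1}+\sigma_jT_{j+1}$. The *error* of numbers $S_0,T_0,\dots,S_N,T_N$ is
$$E_N=|S_0|+\sum_{j<N}\big(|T_j-T_{j+1}|+|S_j-3S_{j+1}-\sigma_jT_{j+1}|\big).$$

**Lemma 5.** *For every $n$ there are bits $\sigma_0,\dots,\sigma_{n-1}$ such that, for $20\le N\le n$, all integers $S_j,T_j$ with $0<T_0\le2^{N/4}$ satisfy $E_N\ge\min(T_0,N)/100$.*

*Proof.* Fix $N$ and suppose that some integers violate the bound. Then all $T_j$ lie between $\frac34T_0$ and $\frac54T_0$. With $e_j=S_j-3S_{j+1}-\sigma_jT_{j+1}$ we have
$$S_0-3^NS_N-\sum_{j<N}3^je_j=\sum_{j<N}\sigma_j3^jT_{j+1}.$$
It follows that $|S_N|\le E_N+\frac58T_0<T_0$. Each number $3^jT_{j+1}$ exceeds the sum of its predecessors. Therefore $\sigma_0,\dots,\sigma_{N-1}$ are determined by $T_0$, $S_N$, and the $2N+1$ signed terms of $E_N$.

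There are at most $2^{N/2+1}$ pairs $(T_0,S_N)$. The signed terms form an integer vector of $\ell_1$-norm at most $m=\lfloor N/100\rfloor$. The number of such vectors is at most
$$\binom{4N+2+m}{m}\le(700\mathrm e)^{N/100}\le2^{N/4}.$$
Uniformly random bits thus fail for $N$ with probability at most $2^{1-N/4}$. The sum over $N\ge20$ is less than one. □

### 3.2. Switches and Links

Let $k\ge20$ and $n=2k^2-1$, and fix bits as in Lemma 5. Form $5k+2$ consecutive *segments* of inner positions. Each contains $13$ positions called *left*, $10$ called *middle*, and $9\cdot6\cdot29$ called *right*. For large $q$ this is possible with $k=\Theta(q)$. Let $\operatorname{seg}(a)$ be the number of the segment containing $a$.

**Definition 6.** For $\alpha<\beta$, the *cell* $(\alpha,\beta)$ is the set of rectangles $U[a,b]$ with $a$ a left position in segment $\alpha$ and $b$ a middle position in segment $\beta$. For left positions $a\ne a'$ that both precede the middle positions $b\neq b'$, the vector
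$$[a,a';b,b']=U[a,b]-U[a',b]-U[a,b']+U[a',b']$$
is a *switch*.

Every switch lies in the kernel of $A$. Switches will store the values of the recurrence, one step per cell.

For $i=0,\dots,k-1$, consider the $2k$ cells with $1\le\alpha\le k$ and $\beta-\alpha\in\{2i+1,2i+2\}$. List these groups in turn, alternately by increasing and decreasing $\alpha+\beta$. We obtain distinct cells $C_j=(\alpha_j,\beta_j)$ for $0\le j\le n$. Consecutive cells agree in one coordinate and differ by at most two in the other. Moreover,
$$\beta_j-\alpha_j\le2+j/k. \tag{1}$$

**Lemma 7.** *There are switches $s_j,t_j$ in each $C_j$ and, for each $j<n$, a list of at most $29$ switches with rectangles in $C_j\cup C_{j+1}$, called the links of step $j$, with the following properties.*

1. *For every vector $c$ and $1\le N\le n$, the numbers $S_j=cs_j$ and $T_j=ct_j$ satisfy $E_N\le3\sum|c\lambda|$, where $\lambda$ runs over the links of the steps $j<N$.*
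2. *Some vector $c$ satisfies $ct_0=1$ and $c\lambda=0$ for all links $\lambda$.*
3. *Every rectangle of $t_0$ occurs in a link of step $0$.*

*Proof.* We use two operations. To *move* $[a,a';b,b']$ to the left pair $(e,e')$, declare the two switches on the right-hand side of
$$[a,a';b,b']-[e,e';b,b']=[a,e;b,b']-[a',e';b,b']$$
to be links. The result of the move is $[e,e';b,b']$. A move to another middle pair is symmetric.

To *add* two switches $z=[a,a';b,b']$ and $z'$ in one cell, possibly with $z=z'$, call a position *new* if no rectangle used so far in this cell has it as an end. Move $z'$ successively to a new left pair, to a new middle pair $(f,f')$, to the left pair $(a',a'')$ with $a''$ new, and to the middle pair $(b,b')$. The result of the addition is
$$[a,a'';b,b']=z+[a',a'';b,b'].$$
It differs from $z+z'$ by a signed sum of eight links. Each of these links contains a rectangle not used before. This is clear for the first two moves. For the last two, take $U[a',f]$, $U[a'',f]$, $U[a'',b]$, and $U[a'',b']$.

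Choose $s_n,t_n$ in $C_n$ on eight distinct positions. For $j=n-1,\dots,0$, move $s_{j+1}$ and $t_{j+1}$ into $C_j$, using four distinct positions in the coordinate that changes. These four links also contain unused rectangles. Call the results $s$ and $t_j$.

Obtain $s_j$ by adding three copies of $s$ and, if $\sigma_j=1$, one copy of $t_j$. This takes at most three additions, so $13$ left and $10$ middle positions suffice. Finally, declare $s_0$ to be one more link of step $0$.

The vectors $s_0$, $t_j-t_{j+1}$, and $s_j-3s_{j+1}-\sigma_jt_{j+1}$ are integer combinations of the links of the respective step. The absolute coefficients of each link sum to at most three. This proves the first property, and the third holds because $t_0$ results from a move.

For the second, prescribe $ct_n=1$ and $cs_n=-3^{-n}\sum_j3^j\sigma_j$. Go through the links other than $s_0$ in order of creation, and use the unused rectangle of each to achieve $c\lambda=0$. Then $ct_j=1$ for all $j$, and the recurrence gives $cs_0=0$. □

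### 3.3. Regular Partitions

Next, we turn the links into relations between partitions. Put $p_j=2\beta_j-\alpha_j$, so that $p_j\le 5k$ and $|p_{j+1}-p_j|\le4$. Assign to each link of step $j$ a right position in segment $p_j+2$, called its *apex*. Within the segment, choose it to encode three data: $p_{j+1}-p_j$, the residue of $\beta_j$ modulo $6$, and the index of the link in its list. Since $p_j+2\ge\beta_j+3$, the apex lies to the right of the link.

Two different links with the same apex come from cells
$$(\alpha,\beta)\quad\text{and}\quad(\alpha+2i,\beta+i)\qquad\text{with }|i|\ge6. \tag{2}$$
The positions of a link lie within two segments of the coordinates of its cell. Hence these two links share no position.

For a left position $a$, a middle position $b$, and a right position $v$ with $a<b<v$, the *block* $(a,b,v)$ consists of $U[a,b]$, $U[b,v]$, and $L[a,v]$. It partitions the columns between $a$ and $v$. Each link gives four *regular* blocks, in which $U[a,b]$ is one of its rectangles and $v$ is its apex. A partition is *regular* if it consists of regular blocks and vertical dominoes $F[i-1,i]$.

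**Lemma 8.** *There is an inequality $c^*x\le0$ that is valid for $I_q$, is tight at all regular partitions, and satisfies $c^*t_0=1$.*

*Proof.* Call a rectangle *used* if it is a vertical domino or belongs to a regular block. No used rectangle of height one starts at a right position. Hence every partition into used rectangles consists of vertical dominoes and blocks, not necessarily regular.

On the rectangles of the links, take $c$ from Lemma 7(2). As $c$ vanishes on a link, its four values there can be written as $c(U[a,b])=-\varphi(a)-\psi(b)$. For the apex $v$, set $c(L[a,v])=\varphi(a)$ and $c(U[b,v])=\psi(b)$. No conflicts arise, because links with the same apex share no position. Give weight zero to vertical dominoes. All regular blocks now have weight zero.

To penalize the other blocks, let $\xi=2\operatorname{seg}(b)-\operatorname{seg}(a)$. An apex $v$ determines the numbers $p=p_j$ and $p'=p_{j+1}$ of its links. Let $h$ vanish on vertical dominoes, and put
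$$h(U[a,b])=\xi^2,\quad h(U[b,v])=-2(p+p')\operatorname{seg}(b),\quad h(L[a,v])=(p+p')\operatorname{seg}(a)+pp'.$$
The block $(a,b,v)$ then has $h$-weight $(\xi-p)(\xi-p')$, which is zero if it is regular.

In any other block of used rectangles, $a$ and $b$ come from different links with apex $v$. By (2), $|\xi-p|\ge2|i|-6\ge6>|p'-p|$, so the $h$-weight is positive. Also $ht_0=0$, since $t_0$ lies in one cell.

For large $\Lambda$, the vector $c^*=c-\Lambda h$ therefore has the required properties for partitions into used rectangles. Give all other rectangles a sufficiently negative weight. □

Write $M(c)=\max_{x\in I_q}cx$. The next lemma shows that an integer inequality with a small positive value of $ct_0$ cannot be nearly tight at all regular partitions.

**Lemma 9.** *There is an absolute constant $\gamma>0$ with the following property. For $k\le N\le n$, some convex combination $x^N$ of regular partitions has entries at least $\gamma k^2/N^2$ on the rectangles of $t_0$ and satisfies*
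$$M(c)-cx^N\ge2\gamma\frac{k^2}{N^2}\min(ct_0,N)$$
*for all integer vectors $c$ with $0<ct_0\le2^{N/4}$.*

*Proof.* The *span* of a link is the interval from its leftmost position to its apex. For a link of step $j<N$, it lies within $O(N/k)$ segments of $\alpha_j$ by (1). Also by (1), only $O(N/k)$ of these steps have the same $\alpha_j$. Thus each column lies in $O(N^2/k^2)$ of their spans.

By Lemma 2, there is a random set of links of these steps with disjoint spans that contains each with probability $\mu=\kappa k^2/N^2$, where $\kappa>0$ is absolute. For every chosen link, take one of its four blocks uniformly at random, and fill the remaining columns with vertical dominoes. Let $x^N$ be the expectation. By Lemma 7(3), its entries on $t_0$ are at least $\mu/4$.

Consider the four ways of filling the span of a link $\lambda$ in this procedure. Their alternating sum is $\lambda$, because every term other than $U[a,b]$ depends on at most one of $a$ and $b$. The best of the four therefore exceeds their average weight by at least $|c\lambda|/4$. Taking the best block for every chosen link shows that
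$$M(c)-cx^N\ge\frac\mu4\sum|c\lambda|\ge\frac{\mu}{12}E_N\ge\frac{\mu}{1200}\min(ct_0,N),$$
by Lemmas 7 and 5. Put $\gamma=\kappa/2400$. □

## 4. Facets and Cutting Planes

### 4.1. Facet Coefficients

The partitions with at most one rectangle larger than $1\times1$ show that the affine hull of $I_q$ is $\{x:Ax=\mathbf 1\}$.

**Theorem 10.** *Every facet of $I_q$ is defined by an integer inequality with coefficients of absolute value at most $2^{O(q^2)}$. For large $q$, there is a facet for which every defining integer inequality has a coefficient of absolute value $2^{\Omega(q^2)}$.*

*Proof.* An inequality $cx\le c_0$ is valid for $I_q$ if and only if there are numbers $u_{ij},l_{ij},f_j$ with $u_{ii},l_{ii},f_0\ge0$ and $c_0\ge f_q$ such that, for all $i\le m<j$,
$$\begin{aligned}u_{ij}&\ge u_{im}+c(U[m,j]),& l_{ij}&\ge l_{im}+c(L[m,j]),\\ f_j&\ge f_i+c(F[i,j]),& f_j&\ge f_i+u_{ij}+l_{ij}.\end{aligned}$$
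Indeed, this is the dynamic program for two rows. The least possible $u_{ij}$ and $l_{ij}$ are the optimal values of the single rows between $i$ and $j$, and the least $f_j$ is the optimal value of the first $j$ columns.

Regarding $c,c_0$ as variables too, the system defines a cone of dimension at most $D$, where $D=O(q^2)$ is the number of variables. Each constraint has at most four non-zero coefficients, all $\pm1$. By Hadamard's inequality and Cramer's rule, applied in each orthant, the cone is generated by integer vectors with entries of absolute value at most $2^D$.

A facet inequality is a positive combination of the valid inequalities given by some of these generators. All of them are tight on the facet, and at least one is not tight on all of $I_q$. That one defines the facet.

For the lower bound, the points $x^n+\varepsilon t_0$ with $\varepsilon>0$ lie in the affine hull of $I_q$, but not in $I_q$ by Lemma 8. Hence some facet contains $x^n$ and has $ct_0>0$ for each of its defining inequalities $cx\le M(c)$. If $c$ is integer, Lemma 9 forces $ct_0>2^{n/4}$. Since $ct_0\le4\|c\|_\infty$ and $n=\Theta(q^2)$, the claim follows. □

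### 4.2. Chvátal Rank

For the upper bound we measure rounding errors by the norm
$$\|e\|=2q\max_r\frac{|e_r|}{\ell(r)},$$
where $\ell(r)$ is the length of $r$. Every $x\in P_q$ satisfies $\sum_r\ell(r)x_r\le2q$, and hence $|ex|\le\|e\|$.

**Lemma 11.** *Let $q\ge2$ and fix a vector $c$. Let $d(\theta)$ be the distance in this norm from $\theta c$ to the integer vectors, and let $d_i$ be the minimum of $d$ on $J_i=[3^{-i-1},3^{-i}]$. Then $d_i\le q$ and, for every $D$,*
$$\sum_{i=0}^Dd_i\le D+1+O(q^2\log q).$$

*Proof.* Rounding each coordinate gives $d_i\le q$. Let $1\le K\le q$, and suppose that $\nu$ indices $i\le D$ have $d_i\ge K$. Form all $2^\nu$ subset sums of the corresponding numbers $2\cdot3^{-i-1}$. If two subsets first differ at $i$, the absolute difference of their sums lies in $J_i$. Thus any two of these sums satisfy $d(\theta-\theta')\ge K$.

Put $m=2q/K$. For each rectangle $r$, divide $\mathbb R/\mathbb Z$ into $\lceil m/\ell(r)\rceil$ equal half-open arcs. Modulo one, the $2^\nu$ vectors $\theta c$ lie in different products of arcs. There are at most $3q$ rectangles of each length, so
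$$2^\nu\le\Big(\prod_{1\le\ell<m}\frac{2m}{\ell}\Big)^{3q}\le \mathrm e^{6qm}.$$
Hence $\nu\le18q^2/K$. Summing over $K=1,\dots,q$ bounds $\sum_i\lfloor d_i\rfloor$ by $O(q^2\log q)$. □

**Theorem 12.** *The Chvátal rank of $P_q$ is $\Theta(q^2\log q)$.*

*Proof.* **Upper bound.** By Theorem 10 it suffices to derive $cx\le M(c)$ for every integer vector $c$ with $\|c\|_\infty\le2^D$, where $D=O(q^2)$.

For $0\le i\le D$, choose $\theta_i\in J_i$ and an integer vector $c^i$ with $\|\theta_ic-c^i\|=d_i$, where $\theta_0=1$ and $c^0=c$. Put $\theta_{D+1}=3^{-D-1}$ and $c^{D+1}=0$, and redefine $d_{D+1}=\|\theta_{D+1}c\|\le q$. The ratios $\rho_i=\theta_i/\theta_{i+1}$ are at most $9$, so
$$2\|c^i-\rho_ic^{i+1}\|\le g_i:=\lceil2d_i+18d_{i+1}\rceil\le20q. \tag{3}$$

For a set $Z$ of disjoint rectangles, let $P[Z]$ be the face of $P_q$ on which they all have value one. It contains a partition. Let $M(Z,i)$ be the integer optimum of $c^i$ on this face, and let $\tau(Z,i)$ be the number of rounds after which $c^ix\le M(Z,i)$ holds on it. This number is zero if $i=D+1$ or $Z$ is a partition. Otherwise we claim that
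$$\tau(Z,i)\le\max\Big\{\tau(Z,i+1),\ \max_r\tau(Z\cup\{r\},i)\Big\}+2g_i, \tag{4}$$
where $r$ ranges over the rectangles disjoint from those in $Z$.

First perform the number of rounds given by the maximum. By (3), and by comparison with a partition attaining $M(Z,i+1)$, we then have $c^ix\le M(Z,i)+g_i$.

Suppose that $c^ix\le M(Z,i)+g$ holds on the current polytope $Q$ for an integer $g\ge1$, and let $G$ be the face where equality holds. Since $M(Z\cup\{r\},i)\le M(Z,i)$, every $r$ as above has $x_r<1$ on $G$. All these variables therefore vanish on $G'$. Some pixel is not covered by $Z$, so $G'=Q'\cap G$ is empty. One more round gives $c^ix\le M(Z,i)+g-1$. Repeating this proves (4).

As $|Z|\le2q$, induction on (4) and Lemma 11 give
$$\tau(\emptyset,0)\le2\sum_{i=0}^Dg_i+2q\cdot40q=O(q^2\log q).$$

**Lower bound.** Use the construction of Section 3 with $k$ sufficiently large. We proceed in phases $N=k,2k,4k,\dots$ with $N\le n$. At the start of a phase, after $r$ rounds, we require a convex combination $x$ of regular partitions with
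$$x+2^{-N/16}t_0\in P_q^{(r)}. \tag{5}$$
For $N=k$ and $r=0$, the point $x=x^k$ works by Lemma 9 and $At_0=0$.

Given (5), put $y=(x+x^N)/2$ and $K=\gamma k^2/N$. By convexity, $y+2^{-N/16-1}t_0\in P_q^{(r)}$. Since $N\ge k$ is large, we have $2^{-N/16}\le K/N$ and $K\le2^{N/8}$. We claim that for every $m$ and all $\varepsilon$ with $2^{-N/8}\le\varepsilon\le2^{-N/16}$,
$$y+(1+1/K)\,\varepsilon t_0\in P_q^{(m)}\quad\text{implies}\quad y+\varepsilon t_0\in P_q^{(m+1)}. \tag{6}$$

Let $c$ be an integer vector and $g=ct_0$. If $c(y+\varepsilon t_0)\le M(c)$, the cut with normal $c$ is satisfied. Otherwise,
$$\varepsilon g>M(c)-cy\ge\tfrac12\big(M(c)-cx^N\big)\ge0.$$
If $g>2^{N/4}$, then $\varepsilon g>2^{N/8}\ge K$. If $g\le2^{N/4}$, Lemma 9 gives $\varepsilon g>(K/N)\min(g,N)$. Because $\varepsilon\le K/N$, the minimum must be $N$, and again $\varepsilon g>K$.

In both cases, the first point in (6) has a $c$-value at least one larger than the second. The second point therefore satisfies the cut, which proves (6).

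Since $(1+1/K)^m\le \mathrm e^{m/K}$, we can apply (6)
$$\big\lfloor K(N/16-1)\ln2\big\rfloor=\Omega(k^2)$$
times before $\varepsilon$ falls below $2^{-N/8}$. By convexity, $y+2^{-N/8}t_0$ survives these rounds. This is (5) for $2N$.

There are at least $\log_2k$ phases, each lasting $\Omega(k^2)$ rounds. The final point violates the inequality of Lemma 8, so it is not in $I_q$. As $k=\Theta(q)$, the rank is $\Omega(q^2\log q)$. □

## 5. Conclusion and Future Work

On two rows and for non-negative weights, the loss of balancedness costs at most a factor $5/4$ in the objective. Removing this error with Chvátal–Gomory cuts takes $\Theta(q^2\log q)$ rounds on the fully active field. Universality and the rank lower bound extend to every field containing an active $2\times q$ rectangle, since fixing all other pixels as $1\times1$ rectangles gives a face isomorphic to $P_q$. The constants in Section 3 are large, so the lower bounds say nothing about screens of slot machine size.

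The bound $5/4$ fails on three rows. In the $3\times4$ field, give weight one to the top and bottom rows, the first and third columns, the two dominoes in the first three pixels of the middle row, and the two dominoes in the last column. Give weight zero to all other rectangles. No pixel lies in three of these eight rectangles, and at most three are pairwise disjoint. The gap is therefore at least $4/3$. Its exact value for three rows is open, as is the order of the Chvátal rank for a fixed number of at least three rows.
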